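# The minimax risk of sparse linear regression without restricted eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ghosh, Weng and Maleki proved that the minimax risk of $k$-sparse linear regression under isotropic Gaussian design is asymptotically $2\sigma^2k\log(p/k)/n$. Existing proofs of this constant use Gaussianity, or near-orthogonality of the design on all sparse vectors. We show that neither is needed. The same formula holds for every isotropic design distribution with bounded entries, including Fourier and Walsh sampling, when $k/p\to0$, $k\log(p/k)/n\to0$ and $n\ge Ck\log p$. It holds in probability over all sparse vectors, and in expectation under either a polynomial bound on the signal or a weak anti-concentration condition. The order $k\log p$ cannot be improved. At these sample sizes the design can have sparse null vectors with probability tending to one, so that its fixed-design minimax risk is infinite. Our estimator avoids the logarithmic losses in the RIPless theory of Candès and Plan. The method also shows that $O(k\log p)$ random samples suffice for sparse Fourier approximation in any dimension.

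## 1. Sparse linear regression with bounded designs

We observe
$$y_i=x_i^T\beta+z_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors $z_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the rows $x_i\in\mathbb R^p$ of the design matrix $X$. Throughout, $p\ge2k\ge2$. The parameter spaces are
$$\Theta_k=\{\beta:\|\beta\|_0\le k\},\qquad \Theta_k(B)=\{\beta\in\Theta_k:\|\beta\|_2\le B\sigma\}.$$
As in [1], the quantity $\inf_{\hat\beta}\sup_{\beta\in\Theta}\mathbb E\|\hat\beta-\beta\|_2^2$ has two versions.

- **Fixed design.** The expectation is over the noise only. We write $R_F(X,\Theta,\sigma)$.
- **Random design.** The rows are i.i.d. from a distribution $P$, and the expectation also covers $X$. We write $R_R(\Theta,\sigma)$.

We study the following class of design distributions, which is the setting of [2].

**Definition 1.** For $\mu\ge1$, let $\mathcal P_\mu$ be the set of distributions on $\mathbb R^p$ with $\mathbb E\,xx^T=I_p$ and $\|x\|_\infty^2\le\mu$ almost surely.

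The coordinates of $x$ may be arbitrarily dependent. The main example is a bounded orthonormal system evaluated at a random point, such as a trigonometric basis in any number of variables. A useful test case is the *Walsh design*: $p=2^d$, the coordinates are indexed by $j\in\mathbb F_2^d$, and $x_j=(-1)^{\langle j,t\rangle}$ with $t$ uniform on $\mathbb F_2^d$.

## 2. Existing approximations of the minimax risk

Three lines of work bear on the problem.

### 2.1 Sharp constants under restricted eigenvalue conditions

**Theorem 1** ([1]). *If $x_i\sim\mathcal N(0,I_p)$, $k/p\to0$ and $k\log(p/k)/n\to0$, then*
$$R_R(\Theta_k,\sigma)=(2+o(1))\,\sigma^2k\log(p/k)/n .$$

A version in probability is due to Su and Candès [3]. Ndaoud [4] obtained the constant in probability for all designs whose restricted isometry (RIP) constant tends to zero.

The estimator in [1] uses the Lasso when a restricted eigenvalue of $X$ is close to one, and best subset selection otherwise. The authors call $X$ an *infinite-risk matrix* if $R_F(X,\Theta_k,\sigma)=\infty$. A central step of their proof shows that a Gaussian matrix is rarely close to such a matrix.

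### 2.2 Restricted eigenvalues of bounded designs

For bounded orthonormal systems, the RIP is known only with additional logarithmic factors in $n$ [5, 6]. For example, Haviv and Regev [6] need $n\gtrsim k\log^2k\,\log p$ rows of a Fourier matrix. Some loss is unavoidable, by a theorem of Błasiok, Lopatto, Luh, Marcinek and Rao. We quote a special case, which is not used in our proofs.

**Theorem 2** ([7]). *Let $k=\sqrt p$ be a power of two. Keep each row of the $p\times p$ Walsh matrix independently with probability at most $ck\log^2p/p$, where $c>0$ is a small absolute constant. With probability tending to one, the resulting matrix has a nonzero $k$-sparse null vector.*

By Poissonization, the same holds for i.i.d. rows when $n=o(k\log^2p)$. In this range infinite-risk matrices are typical, and the restricted eigenvalue is zero.

### 2.3 Recovery without restricted eigenvalues

Candès and Plan [2] proved that, for $P\in\mathcal P_\mu$, $\ell_1$ minimization recovers a fixed sparse vector from $n\ge C\mu k\log p$ noiseless observations. With noise, their error bounds at this sample size exceed the minimax rate by a polylogarithmic factor.

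A similar gap appears in sparse Fourier approximation. Indyk and Kapralov [8] use $O(k\log p)$ samples when the dimension of the domain is fixed. In arbitrary dimension, which includes the Walsh design, the best bound we know of is the $O(k\log k\log p)$ of Nakos, Song and Wang [9].

To our knowledge, therefore, even the order of the optimal error over $\mathcal P_\mu$ was unknown for $n\asymp\mu k\log p$.

## 3. Main contribution

We determine both the order and the constant. The letters $C,c$ denote positive absolute constants that may change from line to line. In asymptotic statements, all other quantities, including $P$, may depend on $n$.

**Theorem 3.** *Assume model (1) with $P\in\mathcal P_\mu$. Suppose that $k/p\to0$ and $\mu k\log(p/k)/n\to0$.*

*(i) If $n\ge C\mu k\log p$, there is an estimator $\hat\beta$ such that, for every fixed $\varepsilon>0$,*
$$\sup_{\beta\in\Theta_k}\mathbb P\Big(\|\hat\beta-\beta\|_2^2>(2+\varepsilon)\frac{\sigma^2k\log(p/k)}n\Big)\to0 .$$
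*With $2-\varepsilon$ in place of $2+\varepsilon$, this supremum tends to one for every estimator.*

*(ii) If $B\ge1$ and $n\ge C\mu k\log(\mu pB)$, then*
$$R_R(\Theta_k(B),\sigma)=(2+o(1))\frac{\sigma^2k\log(p/k)}n .$$

*(iii) Suppose that, for some $H\ge1$, we have $\mathbb P(|x^Tv|\le t)\le Ht$ for all $t>0$ and all unit vectors $v\in\Theta_{2k}$. If $n\ge C\mu k\log(\mu pH)$, then*
$$R_R(\Theta_k,\sigma)=(2+o(1))\frac{\sigma^2k\log(p/k)}n .$$

Consider the Walsh design with $k=\sqrt p$ and $n\asymp k\log^{3/2}p$, and let $B$ be any fixed power of $p$. By Theorem 2, with probability tending to one, $R_F(X,\Theta_k(B),\sigma)$ equals $B^2\sigma^2$, the maximum risk of the zero estimator. Yet the random-design risk is asymptotically that of an orthogonal design.

The condition in (iii) is mild because $H$ enters only through its logarithm. Take any design in $\mathcal P_\mu$ and replace $x$ by $\sqrt{1-\delta^2}\,x+\delta U$, where $U$ is independent and uniform on $[-\sqrt3,\sqrt3]^p$. The new design lies in $\mathcal P_{\mu+3}$ and satisfies the condition with $H=\sqrt k/\delta$.

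The upper bounds come from a finite-sample result. Put
$$L=\log(ep/k),\qquad \psi=\sigma\sqrt{2kL/n}.$$

**Theorem 4.** *Let $n\ge C\mu k\log p$. There is an estimator $\hat\beta$, which uses $k,\sigma,\mu$ and solves $O(\log n)$ convex programs, with the following property. For every $P\in\mathcal P_\mu$ and $\beta\in\Theta_k$ there is an event $\mathcal E$ such that*
$$\mathbb P(\mathcal E^c)\le e^{-cn/(\mu k)},\qquad \mathbb E\Big[\big(\|\hat\beta-\beta\|_2-\psi\big)_+^2\,\mathbb 1_{\mathcal E}\Big]\le C\psi^2\Big(\frac1L+\frac{\mu kL}n\Big).$$

The sample sizes and the failure probability have the right order.

**Proposition 1.** *Multiply each row of the Walsh design independently by $\sqrt\mu$ with probability $1/\mu$, and by $0$ otherwise. This design lies in $\mathcal P_\mu$. Let $k\ge2$ be a power of two.*

*(a) For all $n$ and $B$, we have $R_R(\Theta_k(B),\sigma)\ge B^2\sigma^2e^{-2n/(\mu k)}$.*

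*(b) If $n\le\frac14\mu k\log k$, then $\sup_{\beta\in\Theta_k}\mathbb P(\|\hat\beta-\beta\|_2>K)\ge1-k^{-1/2}$ for every estimator and every $K<\infty$.*

Part (a) shows that $R_R(\Theta_k,\sigma)$ can be infinite, so some condition as in (ii) or (iii) is necessary. It also shows that (ii) needs $n\gtrsim\mu k\log(\mu pB)$ when $B\ge\mu p$. Part (b) shows that (i) needs $n\gtrsim\mu k\log p$ when $k$ is at least a fixed power of $p$.

The method also covers vectors that are not sparse.

**Theorem 5.** *Assume model (1) with $P\in\mathcal P_\mu$, $\sigma\ge0$ and an arbitrary coefficient vector $\beta^*\in\mathbb R^p$. Fix a precision $\eta_0>0$, put*
$$\eta=\max\Big(\eta_0,\ \min_{b\in\Theta_k}\|\beta^*-b\|_2\Big),$$
*and suppose that $\eta\le2^p\eta_0$. If $n\ge C\mu k\log p$, an estimator that uses $k,\sigma,\mu,\eta_0$ and solves $O(p\log n)$ convex programs satisfies, with probability at least $0.99$,*
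$$\|\hat\beta-\beta^*\|_\infty\le C(\sigma+\sqrt\mu\,\eta)\sqrt{\log p/n}.$$

**Corollary 1.** *Let $f=\sum_\chi\beta^*_\chi\chi$ be the Fourier expansion of a complex function on any abelian group of order $p$, and let $\eta$ be as in Theorem 5. From the values of $f$ at $O(k\log p)$ independent uniform points, one can compute $\hat\beta$ such that $\|\hat\beta-\beta^*\|_\infty\le\eta/\sqrt k$ with probability at least $0.99$.*

*Proof.* Draw $t$ uniformly from the group and $\omega$ uniformly from $\{1,\mathrm i\}$. Then $\sqrt2\,\mathrm{Re}(\omega f(t))$ is a linear measurement of $(\mathrm{Re}\,\beta^*,\mathrm{Im}\,\beta^*)$. Its coefficients are bounded by $\sqrt2$, and its second moment is $\|\beta^*\|_2^2$. Apply Theorem 5 with dimension $2p$, sparsity $2k$, $\mu=2$ and $\sigma=0$. ∎

Order $k\log(p/k)$ is necessary even with arbitrary nonadaptive linear measurements [10], so this sample size is optimal for $k\le p^{0.99}$. It removes the factor $\log k$ from [9]. The algorithm of [9] is faster and has a higher success probability.

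Two obstacles stand in the way of these results.

- The dual certificate argument of [2] controls the Lasso's in-sample error and its $\ell_1$ error off the support. Passing to the $\ell_2$ error normally uses a restricted eigenvalue, which may be zero here.
- Iterative thresholding on fresh observations needs no restricted eigenvalue. However, it spends order $k\log p$ observations each time it halves the error.

We handle both by constructing a separate dual certificate for *each future row of the design*. These certificates show that, as a class of predictors, the set of near-minimizers of the Lasso objective is no more complex than a small $\ell_1$ ball. On that set, the error can be halved repeatedly using batches whose sizes form a geometric series.

The other ingredients have clear precedents. Certificates at this sample size are due to Candès and Plan [2], who refined the golfing scheme of Gross [11]. Our construction runs that scheme one row at a time, as in the randomized Kaczmarz method [12]. Stochastic gradient methods with stages of growing length appear in [13], and thresholding a sample-split debiased estimate appears in [14].

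## 4. Roadmap of the proofs

For $\beta\in\Theta_k$, fix a set $S$ of size $k$ that contains its support. We write $|v|_{(j)}$ for the $j$th largest absolute entry of $v$. The norm $\|v\|_{(2k)}$ is the Euclidean norm of the $2k$ largest absolute entries.

For a set $I$ of $N$ observations, define
$$\Delta_I(b)=b+\frac1N\sum_{i\in I}(y_i-x_i^Tb)x_i,\qquad \xi^I=\frac1N\sum_{i\in I}z_ix_i,\qquad \zeta^I(v)=\frac1N\sum_{i\in I}x_ix_i^Tv-v .$$
If the true coefficient vector is $\beta^*$, then
$$\Delta_I(b)=\beta^*+\xi^I+\zeta^I(\beta^*-b).\tag{2}$$

### 4.1 The two components of the estimator

**The pilot estimator.** It uses $2m$ observations, with $m$ even, and a parameter $\rho\ge0$. Put $\kappa=\sigma/\sqrt\mu+\rho$, assumed positive, and $\lambda=\kappa/\sqrt k$.

1. From the first $m$ observations, form the Lasso objective and a compact convex set:
$$F(b)=\frac1{2m}\sum_{i\le m}(y_i-x_i^Tb)^2+\lambda\|b\|_1,\qquad \mathcal K=\{b:F(b)\le\min F+625\kappa^2\}.$$
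2. Let $M_t=2^{t-1}\lceil\mu\log p\rceil$, and let $T$ be the largest integer with $M_1+\dots+M_T\le m$. Take disjoint batches $J_1,\dots,J_T$ of these sizes from the next $m$ observations.
3. Let $b_0$ minimize $F$. For $t=1,\dots,T$, let $b_t$ be the Euclidean projection of $\Delta_{J_t}(b_{t-1})$ onto $\mathcal K$.
4. Obtain $\hat\beta^P$ by keeping the $k$ entries of $b_T$ that are largest in absolute value.

**Proposition 2.** *Let $P\in\mathcal P_\mu$ and $m\ge C\mu k\log p$. Suppose that $\beta^*=\beta+\gamma$ with $\beta\in\Theta_k$ and $\|\gamma\|_2\le\rho$. There is an event $\mathcal E$, determined by the first $m$ observations, such that*
$$\mathbb P(\mathcal E^c)\le e^{-cm/(\mu k)}+\|\gamma\|_2^2/\rho^2,\qquad \mathbb E\big[\|\hat\beta^P-\beta\|_2^2\,\mathbb 1_{\mathcal E}\big]\le C\kappa^2 ,$$
*where $0/0=0$.*

This is the main step. Its proof is in Section B.1.

**The thresholding map.** Put $\tau_N=(1+\mu L/N)\,\sigma\sqrt{2L/N}$. Let $\mathcal T_N(v)$ be the soft thresholding of $v$ at level $\max(\tau_N,|v|_{(2k)})$. The output has at most $2k$ nonzero entries.

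**Proposition 3.** *Let $P\in\mathcal P_\mu$, $\beta\in\Theta_k$ and $|I|=N\ge3\mu kL$.*

*(a) There is a random variable $W$, depending only on $\xi^I$, such that $\mathbb EW^2\le9k\sigma^2/N$ and, for all $\zeta\in\mathbb R^p$,*
$$\|\mathcal T_N(\beta+\xi^I+\zeta)-\beta\|_2\le\sqrt k\,\tau_N+W+3\|\zeta\|_{(2k)}.$$

*(b) For each fixed $v$ with $\|v\|_0\le3k$, we have $\mathbb E\|\zeta^I(v)\|_{(2k)}^2\le20\mu kL\|v\|_2^2/N$.*

The proof is in Section B.2.

### 4.2 Proof of Theorem 4

We may assume that $12$ divides $n$. Discarding at most $11$ observations changes $\psi$ by a factor $1+O(1/n)$, which the claimed bound absorbs.

Split the sample into halves $I_1,I_2$, and each half into three parts of size $m=n/6$. For $a=1,2$, compute a pilot $\hat\beta^{P,a}$ with $\rho=0$ from the first two parts of $I_a$. Let $\mathcal E_a$ be its event from Proposition 2, and let $I_a'$ be the third part. Set
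$$\bar\beta^a=\mathcal T_m\big(\Delta_{I_a'}(\hat\beta^{P,a})\big).$$
By (2) and Propositions 2 and 3,
$$\mathbb E\big[\|\bar\beta^a-\beta\|_2^2\,\mathbb 1_{\mathcal E_a}\big]\le C\Big(k\tau_m^2+\frac{k\sigma^2}m+\frac{\mu kL}m\cdot\frac{\sigma^2}\mu\Big)\le C\psi^2.\tag{3}$$

The final estimator is
$$\hat\beta=\mathcal T_n\Big(\tfrac12\Delta_{I_2}(\bar\beta^1)+\tfrac12\Delta_{I_1}(\bar\beta^2)\Big).$$
By (2), the argument of $\mathcal T_n$ equals $\beta+\xi^{I_1\cup I_2}+\frac12(\zeta^1+\zeta^2)$, where $\zeta^a=\zeta^{I_{3-a}}(\beta-\bar\beta^a)$. The pair $(\bar\beta^a,\mathcal E_a)$ is independent of the observations in $I_{3-a}$. Proposition 3(b) and (3) therefore give
$$\mathbb E\big[\|\zeta^a\|_{(2k)}^2\,\mathbb 1_{\mathcal E_a}\big]\le C\psi^2\mu kL/n .$$
Take $\mathcal E=\mathcal E_1\cap\mathcal E_2$ and apply Proposition 3(a). Since $\sqrt k\,\tau_n=\psi(1+\mu L/n)$ and $k\sigma^2/n=\psi^2/(2L)$, the theorem follows. ∎

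### 4.3 Proof of Theorem 3

**Upper bounds.** Here $L\to\infty$, $L\sim\log(p/k)$ and $\mu kL/n\to0$. Theorem 4 and Markov's inequality prove the upper bound in (i). Theorem 4 also gives, uniformly over $\Theta_k$,
$$\mathbb E\big[\|\hat\beta-\beta\|_2^2\,\mathbb 1_{\mathcal E}\big]\le(1+o(1))\psi^2 .$$
It remains to make the contribution of the exceptional event $O(k\sigma^2/n)$, which is $o(\psi^2)$. Write $u=n/(\mu k)$.

For (ii), project $\hat\beta$ onto the ball of radius $B\sigma$ about the origin. This does not increase the loss. The event $\mathcal E^c$ then contributes at most $4B^2\sigma^2e^{-cu}$. The ratio of this to $k\sigma^2/n$ is $4\mu B^2ue^{-cu}$, which is bounded when $u\ge C\log(\mu pB)$.

For (iii), we follow [1] in using best subset selection as a safeguard. Reserve $8k=o(n)$ observations, with design $X^0$ and noise $z^0$, and compute $\hat\beta$ from the rest. Put
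$$s_0=\min\{\|X^0v\|_2:v\in\Theta_{2k},\ \|v\|_2=1\}.$$
Any $2k$ columns of $X^0$ have operator norm at most $K=4k\sqrt\mu$. For $t\le1$, take a $(t/K)$-net of the unit sphere on each support of size $2k$. These nets have at most $(3pK/t)^{2k}$ points in total. If $s_0\le t$, some net point $v$ has $\|X^0v\|_\infty\le2t$. Hence
$$\mathbb P(s_0\le t)\le(3pK/t)^{2k}(2Ht)^{8k}=(Qt)^{6k},\qquad Q=(48pKH^4)^{1/3}.$$
Integrating this tail gives $\mathbb Es_0^{-4}\le3Q^4$.

Let $\hat\beta^M$ be the least squares estimator over $\Theta_k$ on the reserved observations. It satisfies $\|\hat\beta^M-\beta\|_2\le2\|z^0\|_2/s_0$. Project $\hat\beta$ onto the ball of radius $2\sigma\sqrt n/s_0$ about $\hat\beta^M$.

On $\mathcal E\cap\{\|z^0\|_2\le\sigma\sqrt n\}$ this ball contains $\beta$, so the loss does not increase. The complement has probability at most $2e^{-cu}$, and the error is always at most $2(\sigma\sqrt n+\|z^0\|_2)/s_0$. By the Cauchy–Schwarz inequality, the complement contributes at most $C\sigma^2nQ^2e^{-cu/2}$. The ratio of this to $k\sigma^2/n$ is $C\mu^2kQ^2u^2e^{-cu/2}$, which is bounded when $u\ge C\log(\mu pH)$.

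**Lower bounds.** We use the classical independent-blocks prior; compare [3]. Fix $\varepsilon\in(0,1)$ and take $k$ disjoint blocks of $J=\lfloor p/k\rfloor$ coordinates. In each block, independently, set one uniformly chosen coordinate equal to $a>0$, where
$$a^2=2(1-\varepsilon)\sigma^2\log J/n .$$
All other coordinates are zero. For large $n$ this prior is supported on $\Theta_k(1)$.

Fix a block and reveal the signal in all other blocks. The data reduce to $X$ and $Y=aX_{j^*}+z$, where $j^*$ is the chosen coordinate and $X_j$ is the $j$th column. Let $\Lambda_j$ be the likelihood ratio of $\mathcal N(aX_j,\sigma^2I_n)$ to $\mathcal N(0,\sigma^2I_n)$ at $Y$, and let $\pi_j$ be the posterior probability that $j^*=j$. Write $\mathbb E_0$ for expectation when $Y=z$. For any $t>0$,
$$\mathbb E\big[\pi_{j^*}\mathbb 1\{\Lambda_{j^*}\le t\}\big]=\frac1J\sum_j\mathbb E_0\big[\Lambda_j\pi_j\mathbb 1\{\Lambda_j\le t\}\big]\le\frac tJ .$$

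Given $X$ and $j^*$, the variable $\log\Lambda_{j^*}$ is $\mathcal N(w/2,w)$ with $w=a^2\|X_{j^*}\|_2^2/\sigma^2$. The ratio $\|X_{j^*}\|_2^2/n$ has mean one and variance at most $\mu/n\to0$. Thus $\log\Lambda_{j^*}/\log J\to1-\varepsilon$ in probability. Taking $t=J^{1-\varepsilon/2}$ gives $\mathbb E\sum_j\pi_j^2=\mathbb E\pi_{j^*}\to0$, uniformly over the blocks.

By Jensen's inequality, the posterior mean $\bar\beta=\mathbb E[\beta\mid X,y]$ therefore satisfies $\mathbb E\|\bar\beta\|_2^2=o(ka^2)$. Given any estimator $\hat\beta$, let $v$ be a unit vector parallel to it. The entries of $\beta$ are nonnegative, so
$$\mathbb E|v^T\beta|\le\mathbb E\sum_j|v_j|\bar\beta_j\le\mathbb E\|\bar\beta\|_2=o(\sqrt k\,a).$$
Consequently, $\|\hat\beta-\beta\|_2^2\ge\|\beta\|_2^2-(v^T\beta)^2=(1-o_{\mathbb P}(1))ka^2$, uniformly over estimators. Since $\varepsilon$ is arbitrary, all three lower bounds follow. ∎

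### 4.4 Proof of Theorem 5

Let $\beta$ be a best $k$-sparse approximation of $\beta^*$, and put $\bar\kappa=\sigma/\sqrt\mu+\eta$. Use three groups of $m=2\lfloor n/6\rfloor$ observations. On the first two, compute pilots $b^r$ with $\rho=20\cdot2^r\eta_0$ for $r=0,\dots,p$. One of these values of $\rho$ lies in $[20\eta,40\eta]$. By Proposition 2 and Markov's inequality,
$$\min_r\|b^r-\beta^*\|_2\le C\bar\kappa\tag{4}$$
with probability at least $1-3/400$.

From the third group take $K=\lceil8\log(800p^2)\rceil$ disjoint batches $I$ of size $\lfloor m/K\rfloor$. Let $\tilde b^r$ be the coordinatewise median of the vectors $\Delta_I(b^r)$. Given the pilots, each coordinate of $\Delta_I(b^r)$ is unbiased, with variance at most $(\sigma^2+\mu\|b^r-\beta^*\|_2^2)/|I|$.

By the Chebyshev and Hoeffding inequalities, a median errs by more than two standard deviations with probability at most $e^{-K/8}$. So, with probability at least $1-1/400$, for all $r$,
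$$\|\tilde b^r-\beta^*\|_\infty\le C\big(\|b^r-\beta^*\|_2+\sigma/\sqrt\mu\big)\sqrt{\mu\log p/m}.\tag{5}$$
Because $m\ge C\mu k\log p$, this implies $\|\tilde b^r-\beta^*\|_{(2k)}\le\frac12(\|b^r-\beta^*\|_2+\sigma/\sqrt\mu)$.

Both $b^r$ and $\beta$ are $k$-sparse, so $\|b^r-\beta^*\|_2\le\|b^r-\beta^*\|_{(2k)}+\eta$. The statistic $G_r=\|\tilde b^r-b^r\|_{(2k)}$ therefore satisfies
$$\tfrac12\|b^r-\beta^*\|_2-\bar\kappa\ \le\ G_r\ \le\ \tfrac32\|b^r-\beta^*\|_2+\bar\kappa .$$
Let $\hat r$ minimize $G_r$. By (4), $\|b^{\hat r}-\beta^*\|_2\le C\bar\kappa$. Now (5) proves the theorem for $\hat\beta=\tilde b^{\hat r}$. ∎

## 5. Conclusion

The formula $2\sigma^2k\log(p/k)/n$ holds for all bounded isotropic designs under the scaling of [1], once $n$ also exceeds a constant multiple of the sample size needed for noiseless recovery over this class. It remains valid when the design is typically an infinite-risk matrix.

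Our results assume bounded entries, so they complement Theorem 1 and do not contain it. They also take $k$, $\sigma$ and $\mu$ as known. We do not know whether the Lasso alone attains the optimal error at these sample sizes.

# Proofs of technical results

## A. Preliminaries

**Lemma 1.** *The following standard inequalities hold.*

*(a) (Chernoff.) Let $W_1,\dots,W_N\in[0,K]$ each have conditional mean one given the past. Then $\mathbb P(\sum W_i<N/2)\le e^{-N/(8K)}$ and $\mathbb P(\sum W_i>2N)\le e^{-N/(3K)}$.*

*(b) (Freedman [15].) Let $Z$ be a sum of martingale differences bounded by $K$ in absolute value, with total conditional variance at most $V$. Then $\mathbb P(|Z|>t)\le2\exp\{-t^2/(2V+2Kt/3)\}$.*

*(c) For fixed $v_i\in\mathbb R^p$, $p\ge2$, and independent uniform signs $\epsilon_i$,*
$$\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|_\infty\le2\sqrt{\log p}\,\max_j\Big(\sum_iv_{ij}^2\Big)^{1/2}.$$

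*(d) For $g\sim\mathcal N(0,I_d)$, we have $\mathbb P(\|g\|_2>\sqrt d+t)\le e^{-t^2/2}$.*

*(e) If $a>0$ and $\mathbb Ee^{\pm aZ}\le e^K$, then $\mathbb E(|Z|-t)_+^2\le2a^{-2}e^{K-at}$.*

Part (a) follows by iterating $\mathbb E[e^{sW_i/K}\mid\text{past}]\le\exp\{(e^s-1)/K\}$. Parts (c) and (d) are in [16]. Part (e) follows from $u_+^2\le e^u$.

## B. Proofs of Propositions 1–3

### B.1 Proof of Proposition 2

Let $A$ be the matrix of the first $m$ rows divided by $\sqrt m$. Put $\nu=m/(\mu k)$, so that $\nu\ge C\log p$.

Call $s\in\mathbb R^S$ *certified* if there is $\alpha\in\mathbb R^m$ such that $u=A^T\alpha$ satisfies
$$u_S=s,\qquad \|u_{S^c}\|_\infty\le\frac{\|s\|_2}{2\sqrt k},\qquad \|\alpha\|_2\le24\|s\|_2 .$$
This is a closed condition on $(A,s)$. For certified $s$ and every $h\in\mathbb R^p$,
$$s^Th_S=\alpha^TAh-u_{S^c}^Th_{S^c}.\tag{6}$$

**Lemma 2.** *Each fixed $s\in\mathbb R^S$ is certified with probability at least $1-e^{-\nu/3000}$.*

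*Proof.* By homogeneity, assume $\|s\|_2=1$. Start from $w_0=s$. For $i=1,\dots,m$, let $\bar w_{i-1}=w_{i-1}/\|w_{i-1}\|_2$, taking $\bar w_{i-1}=s$ if $w_{i-1}=0$. Set
$$a_i=x_{i,S}^T\bar w_{i-1},\qquad g_i=\min\Big(\frac8m,\frac{\|w_{i-1}\|_2}{\mu k}\Big),\qquad w_i=w_{i-1}-g_ia_ix_{i,S}.$$
Since $g_i\|x_{i,S}\|_2^2\le\|w_{i-1}\|_2$, we have $\|w_i\|_2^2\le\|w_{i-1}\|_2^2-g_ia_i^2\|w_{i-1}\|_2$. Hence
$$\|w_i\|_2\le\|w_{i-1}\|_2-g_ia_i^2/2.\tag{7}$$

The variables $a_i^2$ lie in $[0,\mu k]$ and have conditional mean one by isotropy. By Lemma 1(a), outside an event of probability $4e^{-\nu/16}$, their sum over each half of $\{1,\dots,m\}$ lies in $[m/4,m]$. Assume this holds.

If $\|w_{m/2}\|_2>8/\nu$, then $g_i=8/m$ throughout the first half. In that case (7) gives $\|w_{m/2}\|_2\le0$, a contradiction. So $g_i=\|w_{i-1}\|_2/(\mu k)$ throughout the second half, and (7) gives $\|w_m\|_2\le e^{-\nu/8}$.

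Put $\alpha_i=\sqrt m\,g_ia_i$ and $u=A^T\alpha=\sum_ig_ia_ix_i$. Then $u_S=s-w_m$ and $\|\alpha\|_2^2\le128$.

For $j\notin S$, isotropy makes the terms $g_ia_ix_{ij}$ martingale differences. They are bounded by $8\mu\sqrt k/m$ and have total conditional variance at most $64\mu/m$. Lemma 1(b) gives
$$\mathbb P\big(|u_j|>1/(4\sqrt k)\big)\le2e^{-\nu/2100}.$$
Thus, outside an event of probability $4pe^{-\nu/2100}$,
$$\|s-u_S\|_1\le\sqrt k\,e^{-\nu/8}\le\tfrac12,\qquad \|u_{S^c}\|_\infty\le\frac1{4\sqrt k},\qquad \|\alpha\|_2\le12.\tag{8}$$

To remove the residual, run the same construction for each basis vector $e_l$, $l\in S$. Call the results $\alpha^l$ and $w_m^l$. By a union bound, (8) holds for all $k+1$ targets with probability at least $1-e^{-\nu/3000}$.

On this event, the matrix $E$ with columns $w^l_m$ has $\ell_1\to\ell_1$ norm at most $1/2$. So $v=(I-E)^{-1}w_m$ has $\|v\|_1\le1$. The vector $\alpha+\sum_lv_l\alpha^l$ then certifies $s$. ∎

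**The event $\mathcal E$.** Let $x\sim P$ be an independent row, and put
$$q=\mathbb E\big[\|x_S\|_2^2\,\mathbb 1\{x_S\text{ is not certified}\}\mid A\big].$$
Let $z$ be the noise in the first $m$ observations, and let $\Pi$ be the projection onto the column space of $A_S$. Define $\mathcal E$ by four conditions:

- (E1) The vector $\mathrm{sign}(\beta_S)$ and all $e_l$, $l\in S$, are certified.
- (E2) $q\le\mu/m$.
- (E3) $\|\Pi z\|_2\le\sigma\sqrt{m/\mu}$ and $\max_j|A_j^T(I-\Pi)z|\le\sigma\sqrt\nu/4$.
- (E4) $\|A\gamma\|_2\le\rho$.

By Lemma 2, (E1) fails with probability at most $(k+1)e^{-\nu/3000}$. Applying the lemma conditionally on $x$ gives $\mathbb Eq\le ke^{-\nu/3000}$. So (E2) fails with probability at most $k^2\nu e^{-\nu/3000}$.

By Lemma 1(a), $\max_j\|A_j\|_2^2\le2$ outside an event of probability $pe^{-\nu/3}$. Given such an $A$, Lemma 1(d) and the Gaussian tail bound show that (E3) fails with probability at most $e^{-\nu/8}+2pe^{-\nu/64}$.

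Finally, $\mathbb E\|A\gamma\|_2^2=\|\gamma\|_2^2$, so Markov's inequality handles (E4). Since $\nu\ge C\log p$, we obtain the stated bound on $\mathbb P(\mathcal E^c)$.

**Lemma 3.** *Put $D=5000\sqrt k\,\kappa$. On $\mathcal E$, we have $\beta\in\mathcal K$, and every $h\in\mathcal K-\beta$ satisfies*
$$\|h_{S^c}\|_1\le D,\qquad 24\sqrt k\,\|Ah\|_2\le D/2,\qquad \|h_S\|_2\le D .$$

*Proof.* Let $h\in\mathbb R^p$. Splitting $z$ as $\Pi z+(I-\Pi)z$ and using (E3) and (E4),
$$(z/\sqrt m+A\gamma)^TAh\le\kappa\|Ah\|_2+\tfrac\lambda4\|h_{S^c}\|_1 .$$
By convexity and (6) with $s=\mathrm{sign}(\beta_S)$,
$$\|\beta+h\|_1-\|\beta\|_1\ge s^Th_S+\|h_{S^c}\|_1\ge\tfrac12\|h_{S^c}\|_1-24\sqrt k\,\|Ah\|_2 .$$
Together these give
$$\begin{aligned}F(\beta+h)-F(\beta)&\ge\tfrac12\|Ah\|_2^2-25\kappa\|Ah\|_2+\tfrac\lambda4\|h_{S^c}\|_1\\&\ge\tfrac14\|Ah\|_2^2+\tfrac\lambda4\|h_{S^c}\|_1-625\kappa^2 .\end{aligned}$$
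In particular $F(\beta)\le\min F+625\kappa^2$, so $\beta\in\mathcal K$.

If $\beta+h\in\mathcal K$, the left side is at most $625\kappa^2$. Hence $\|Ah\|_2^2+\lambda\|h_{S^c}\|_1\le5000\kappa^2$, which gives the first two bounds. Applying (6) with $s=e_l$ then gives $|h_l|\le D/\sqrt k$ for each $l\in S$, and the third bound follows. ∎

Lemma 3 bounds the $\ell_2$ error only by order $\sqrt k\,\kappa$, and the $\ell_1$ error only by order $\sqrt k\,D$. The next lemma shows that, on fresh observations, $\mathcal K-\beta$ nevertheless behaves like an $\ell_1$ ball of radius $D$.

**Lemma 4.** *Condition on the first $m$ observations and assume that $\mathcal E$ holds. Let $J$ be a batch of $M$ fresh observations with $\mu\log p\le M\le m$. For every fixed $v\in\mathbb R^p$,*
$$\mathbb E\sup_{h\in\mathcal K-\beta}h^T\big(\xi^J+\zeta^J(v)\big)\le CD\sqrt{\frac{\mu\log p}M}\Big(\|v\|_2+\frac\sigma{\sqrt\mu}\Big).$$

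*Proof.* Put $r_i=x_i^Tv+z_i$, so that $\xi^J+\zeta^J(v)$ is the centered average of the vectors $r_ix_i$. By symmetrization, the left side is at most
$$\frac2M\,\mathbb E\sup_{h\in\mathcal K-\beta}\sum_{i\in J}\epsilon_ir_i\,x_i^Th,$$
where the $\epsilon_i$ are independent uniform signs.

Condition on the batch. Let $G$ be the set of $i\in J$ for which $x_{i,S}$ is certified, and choose a certificate $(\alpha^i,u^i)$ for each $i\in G$. These choices do not depend on the signs. By (6),
$$\begin{aligned}\sum_{i\in J}\epsilon_ir_i\,x_i^Th={}&h_{S^c}^T\sum_{i\in J}\epsilon_ir_ix_{i,S^c}-h_{S^c}^T\sum_{i\in G}\epsilon_ir_iu^i_{S^c}\\&+(Ah)^T\sum_{i\in G}\epsilon_ir_i\alpha^i+h_S^T\sum_{i\in J\setminus G}\epsilon_ir_ix_{i,S}.\end{aligned}\tag{9}$$

Put $V=\max_j\sum_{i\in J}r_i^2x_{ij}^2$, so that $\sum_ir_i^2\|x_{i,S}\|_2^2\le kV$. Take the supremum over $h$ in each term of (9) and average over the signs. By Lemmas 3 and 1(c), the first two terms contribute at most $2D\sqrt{V\log p}$ and $D\sqrt{V\log p}$. The third contributes at most
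$$\frac D{48\sqrt k}\Big(\sum_{i\in G}r_i^2\|\alpha^i\|_2^2\Big)^{1/2}\le\frac{D\sqrt V}2 .$$

We next bound $\mathbb E\sqrt V$. For $\sigma>0$,
$$\mathbb E\exp\Big(\frac{z_i^2x_{ij}^2}{4\mu\sigma^2}\Big)=\mathbb E\Big(1-\frac{x_{ij}^2}{2\mu}\Big)^{-1/2}\le1+\frac1{2\mu}.$$
Jensen's inequality then gives $\mathbb E\max_j\sum_iz_i^2x_{ij}^2\le\sigma^2(2M+4\mu\log p)\le6M\sigma^2$. Also $\mathbb E\max_j\sum_i(x_i^Tv)^2x_{ij}^2\le\mu M\|v\|_2^2$. Therefore
$$\mathbb E\sqrt V\le\sqrt{\mu M}\,\|v\|_2+\sigma\sqrt{6M}.$$

For the last term of (9), use $\|h_S\|_2\le D$. Bound the part involving $x_i^Tv$ by the triangle and Cauchy–Schwarz inequalities, and the part involving $z_i$ by its second moment. By (E2),
$$\mathbb E\Big\|\sum_{i\in J\setminus G}\epsilon_ir_ix_{i,S}\Big\|_2\le M\|v\|_2\sqrt q+\sigma\sqrt{Mq}\le\sqrt{\mu M}\,\|v\|_2+\sigma\sqrt M .$$
Adding the four contributions proves the lemma. ∎

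**Completion of the proof.** Condition on the first $m$ observations and assume $\mathcal E$. Put $h_t=b_t-\beta$ and $d_t=\mathbb E\|h_t\|_2^2$. By (2),
$$\Delta_{J_t}(b_{t-1})=\beta+\gamma+Z_t,\qquad Z_t=\xi^{J_t}+\zeta^{J_t}(\gamma-h_{t-1}).$$
Since $\beta\in\mathcal K$, the projection inequality gives $\|h_t\|_2^2\le h_t^T(\gamma+Z_t)$. Hence
$$\|h_t\|_2^2\le\|\gamma\|_2^2+2\sup_{h\in\mathcal K-\beta}h^TZ_t .$$

Apply Lemma 4 conditionally on the earlier batches. With $\omega_t=CD\sqrt{\mu\log p/M_t}$, we obtain
$$d_t\le\kappa^2+\omega_t\big(\sqrt{d_{t-1}}+\kappa\big)\le\tfrac14d_{t-1}+2\kappa^2+2\omega_t^2 .$$
We have $\omega_{t-1}^2=2\omega_t^2$, and $d_0\le2D^2$ by Lemma 3. Iterating,
$$d_T\le2\cdot4^{-T}D^2+3\kappa^2+4\omega_T^2 .$$

The maximality of $T$ gives $M_T>m/4$ and $2^{-T}<2M_1/m\le1/k$. Since $D^2=Ck\kappa^2$ and $m\ge C\mu k\log p$, it follows that $d_T\le C\kappa^2$. Finally, $\hat\beta^P$ is a nearest $k$-sparse vector to $b_T$, so $\|\hat\beta^P-\beta\|_2\le2\|h_T\|_2$. ∎

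### B.2 Proof of Proposition 3

(a) Write $\xi=\xi^I$ and $\tau=\tau_N$, and put $U=\|(|\xi|-\tau)_+\|_2$. Let $\hat\tau$ be the threshold applied to $\beta+\xi+\zeta$.

If $\hat\tau>\tau$, at least $k$ indices $j\notin S$ satisfy $|\xi_j+\zeta_j|\ge\hat\tau$. So in all cases
$$\sqrt k\,(\hat\tau-\tau)\le U+\|\zeta\|_{(2k)} .$$
The error on $S$ is at most $\sqrt k\,\hat\tau+\|\xi_S\|_2+\|\zeta\|_{(2k)}$. Outside $S$, the output has at most $2k$ nonzero entries, each bounded by $(|\xi_j|-\tau)_++|\zeta_j|$. The error there is thus at most $U+\|\zeta\|_{(2k)}$. This proves the inequality with $W=\|\xi_S\|_2+2U$.

By isotropy, $\mathbb E\|\xi_S\|_2^2=k\sigma^2/N$. To bound $U$, take $a=\sqrt{2LN}/\sigma$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb Ee^{\pm a\xi_j}=\big(\mathbb Ee^{Lx_j^2/N}\big)^N\le\exp(L+\mu L^2/N).$$
Since $a\tau=2L+2\mu L^2/N$, Lemma 1(e) gives $\mathbb EU^2\le2pa^{-2}e^{-L}\le k\sigma^2/N$. Hence $\mathbb EW^2\le9k\sigma^2/N$.

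(b) Assume $\|v\|_2=1$ and write $\zeta=\zeta^I(v)$. The coordinate $\zeta_j$ is a centered average of $N$ copies of $Y=x_j\,x^Tv$. We have $|Y|\le\mu\sqrt{3k}$ and $\mathbb EY^2\le\mu$.

Take $a=\sqrt{LN/\mu}$. Then $a|Y|/N\le1$, so $\mathbb Ee^{\pm a\zeta_j}\le e^{a^2\mu/N}=e^L$. With $t=2L/a$, Lemma 1(e) gives
$$\mathbb E\|\zeta\|_{(2k)}^2\le4kt^2+2\sum_j\mathbb E(|\zeta_j|-t)_+^2\le\frac{16\mu kL}N+\frac{4\mu k}{LN}\le\frac{20\mu kL}N .\qquad∎$$

### B.3 Proof of Proposition 1

Let $S\subset\mathbb F_2^d$ be a subspace with $k$ elements. For each of the $k$ cosets $t_0+S^\perp$, define a unit vector by
$$v_j=k^{-1/2}(-1)^{\langle j,t_0\rangle}\,\mathbb 1\{j\in S\}.$$
Then $x^Tv\ne0$ exactly when the row is nonzero and its point $t$ lies in that coset. This has probability $1/(\mu k)$, so
$$\mathbb P(Xv=0)=\Big(1-\frac1{\mu k}\Big)^n\ge e^{-2n/(\mu k)}.$$

(a) When $Xv=0$, the signals $\pm B\sigma v$ produce the same data. The average of the two losses is then at least $B^2\sigma^2$.

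(b) The $k$ events $\{Xv=0\}$ are pairwise negatively correlated, and the expected number that occur is at least $\sqrt k$. By Chebyshev's inequality, at least one occurs with probability at least $1-k^{-1/2}$.

Give $\beta_S$ the prior $\mathcal N(0,a^2I_k)$. Conditionally on a design with $Xv=0$, the variable $v^T\beta$ is $\mathcal N(0,a^2)$ and independent of $y$. Since $\|\hat\beta-\beta\|_2\ge|v^T\hat\beta-v^T\beta|$, letting $a\to\infty$ proves the claim. ∎

## References

1. Y. Guo, S. Ghosh, H. Weng and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.
2. E. J. Candès and Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inform. Theory* 57, 2011.
3. W. Su and E. J. Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 2016.
4. M. Ndaoud. Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236, 2020.
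5. M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
6. I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*, 2016.
7. J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao. An improved lower bound for sparse reconstruction from subsampled Walsh matrices. *Discrete Analysis*, 2023.
8. P. Indyk and M. Kapralov. Sample-optimal Fourier sampling in any constant dimension. *Proc. FOCS*, 2014.
9. V. Nakos, Z. Song and Z. Wang. (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *Proc. FOCS*, 2019.
10. E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *Proc. FOCS*, 2011.
11. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57, 2011.
12. T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15, 2009.
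13. A. Agarwal, S. Negahban and M. J. Wainwright. Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *Proc. NeurIPS*, 2012.
14. M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Trans. Inform. Theory* 66, 2020.
15. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
16. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
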